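# A short proof that no pair of proper convex functions on $\mathbb{R}^n$ is totally Fenchel unstable

Claude

*Autonomous unpublished manuscript*

**Abstract** Boţ and Löhne proved that no pair of proper convex functions on a nonzero finite dimensional space is totally Fenchel unstable. We derive their theorem from the supporting hyperplane theorem, without any duality theorem and without relative interiors. For a totally Fenchel unstable pair $f,g$, the subdifferential of $(f+g)^*$ at the origin would be nonempty, compact and open.

**Keywords** Fenchel duality · conjugate function · subdifferential · supporting hyperplane

**Mathematics Subject Classification (2020)** 90C25 · 90C46 · 52A41

## 1 Introduction

Let $E$ be a nonzero real Banach space with dual $E^*$. A function $f:E\to\mathbb{R}\cup\{+\infty\}$ is *proper* when its *domain* $\operatorname{dom}(f)=\{x: f(x)<+\infty\}$ is nonempty. Its *conjugate* is the convex function given on $E^*$ by $f^*(p)=\sup_{x\in E}\{\langle p,x\rangle-f(x)\}$.

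For proper convex functions $f,g$ and all $p,q\in E^*$, the definition gives

$$(f+g)^*(p+q)\le f^*(p)+g^*(q). \tag{1}$$

The pair $f,g$ *satisfies Fenchel duality* if (1) is an equality for some $p,q$ with $p+q=0$. It is *totally Fenchel unstable* if, in addition, (1) is strict whenever $p+q\neq0$. Both sides of (1) are read as extended real numbers.

Simons [4, Example 11.3] constructed a totally Fenchel unstable pair in infinite dimensions. He then asked whether one exists in finite dimensions [4, Problem 11.6].

**Problem** *Can two proper convex functions on a nonzero finite dimensional Banach space form a totally Fenchel unstable pair?*

Boţ and Löhne [2, Theorem 2] showed that they cannot. Their argument uses lower semicontinuous hulls, the Moreau–Rockafellar theorem, Fenchel's duality theorem and a recession cone criterion for the closedness of a sum of epigraphs. A much shorter proof, due to an anonymous referee, appears in [2, Remark 1]. It applies Fenchel's duality theorem when the relative interiors of the domains meet, and separates the domains when they do not. Zălinescu [5] also solved the problem. Only the abstract of [5] was available to us, so our comparison is with the two proofs in [2].

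The proof below needs no duality theorem or sum rule, and no distinction of cases according to a regularity condition. It shows that total instability forces the identity

$$\partial(f+g)^*(0)=\operatorname{int}(\operatorname{dom}(f))\cap\operatorname{int}(\operatorname{dom}(g)),$$

where the left side is nonempty and compact while the right side is open. Each inclusion comes from one estimate. The estimate for "$\subseteq$" adapts a step of the referee's proof, as explained in Remark 1.

## 2 The result

The notions above do not depend on the norm, so we take $E=E^*=\mathbb{R}^n$ with $n\ge1$. The *subdifferential* of a proper convex function $\varphi$ at $z\in\operatorname{dom}(\varphi)$ is

$$\partial\varphi(z)=\{p\in\mathbb{R}^n:\ \varphi(x)\ge\varphi(z)+\langle p,x-z\rangle\ \text{ for all } x\in\mathbb{R}^n\}.$$

Equivalently, $p\in\partial\varphi(z)$ means that $\varphi^*(p)=\langle p,z\rangle-\varphi(z)$.

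We need two textbook facts. The first is the supporting hyperplane theorem [1, Proposition 1.5.1]. The second is its standard consequence [3, Theorem 23.4], whose derivation is recalled in Remark 2.

**(A)** *If $C\subseteq\mathbb{R}^n$ is nonempty and convex and $z\notin\operatorname{int}(C)$, then some $p\neq0$ satisfies $\langle p,x\rangle\le\langle p,z\rangle$ for all $x\in C$.*

**(B)** *If $\varphi$ is a proper convex function on $\mathbb{R}^n$ and $z\in\operatorname{int}(\operatorname{dom}(\varphi))$, then $\partial\varphi(z)$ is nonempty and compact.*

As in [2], the functions in the theorem need not be lower semicontinuous.

**Theorem 1** (Boţ–Löhne) *Let $n\ge1$ and let $f,g:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper and convex. Then the pair $f,g$ is not totally Fenchel unstable.*

*Proof* Suppose that it is, and put $h=(f+g)^*$. Then

$$h(0)=f^*(-w)+g^*(w)\quad\text{for some } w\in\mathbb{R}^n, \tag{2}$$

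$$h(p+q)<f^*(p)+g^*(q)\quad\text{whenever } p+q\neq0. \tag{3}$$

By (2), $h(0)>-\infty$, so $f+g$ is proper and $h>-\infty$ everywhere. By (3), $h<+\infty$ away from the origin, and by convexity also at the origin. Thus $h$ is finite, and $K=\partial h(0)$ is nonempty and compact by (B). We show that $K$ equals the open set $U=\operatorname{int}(\operatorname{dom}(f))\cap\operatorname{int}(\operatorname{dom}(g))$.

"$K\subseteq U$" Let $z\in K$. If $z\notin\operatorname{int}(\operatorname{dom}(f))$, then (A) gives $p\ne0$ with $\langle p,\cdot\rangle\le\langle p,z\rangle$ on $\operatorname{dom}(f)$. Using this bound, then (2), then $z\in\partial h(0)$, we get

$$f^*(p-w)+g^*(w)\le\langle p,z\rangle+f^*(-w)+g^*(w)=\langle p,z\rangle+h(0)\le h(p),$$

contrary to (3). So $z\in\operatorname{int}(\operatorname{dom}(f))$, and by symmetry $z\in\operatorname{int}(\operatorname{dom}(g))$.

"$U\subseteq K$" Let $z\in U$. By (B) there are $p\in\partial f(z)$ and $q\in\partial g(z)$. They satisfy

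$$f^*(p)+g^*(q)=\langle p+q,z\rangle-(f+g)(z)\le h(p+q),$$

so $p+q=0$ by (3). Adding the two subgradient inequalities now shows that $z$ minimizes $f+g$. Hence $h(u)\ge\langle u,z\rangle-(f+g)(z)=\langle u,z\rangle+h(0)$ for every $u$, that is, $z\in K$.

So $K$ is a nonempty compact open subset of $\mathbb{R}^n$, which is impossible for $n\geq1$. □

*Remark 1* The idea of adding a normal vector of $\operatorname{dom}(f)$ to the argument of $f^*$ is the referee's [2, Remark 1]. There the vector is chosen to separate the two domains, so that $h(p)$ can be computed. That choice need not be available when the relative interiors of the domains meet, and Fenchel's duality theorem is quoted to settle this case.

Here we start from a point $z\in\partial h(0)$. The required bound $h(p)\ge h(0)+\langle p,z\rangle$ then holds by definition, so it suffices to support one domain. The appeal to the duality theorem is replaced by the observation that $K$ cannot be open.

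*Remark 2* For completeness we recall the usual derivation of (B) from (A), which leaves (A) as the only quoted result in the proof.

The point $(z,\varphi(z))$ is not interior to the convex set $\{(x,t):\varphi(x)\le t\}\subseteq\mathbb{R}^{n+1}$. By (A) there is $(p,-\lambda)\ne0$ such that

$$\langle p,x-z\rangle\le\lambda\,(t-\varphi(z))\quad\text{for all } (x,t) \text{ in this set}.$$

Taking $x=z$ and $t>\varphi(z)$ gives $\lambda\ge0$. Since $z\in\operatorname{int}(\operatorname{dom}(\varphi))$, the value $\lambda=0$ would force $p=0$. Hence $\lambda>0$ and $p/\lambda\in\partial\varphi(z)$.

The set $\partial\varphi(z)$ is closed by its definition. To see that it is bounded, fix $\varepsilon>0$ with $z\pm\varepsilon e_i\in\operatorname{dom}(\varphi)$ for all standard basis vectors $e_i$. Every $v\in\partial\varphi(z)$ then satisfies $\pm\varepsilon v_i\le\varphi(z\pm\varepsilon e_i)-\varphi(z)<+\infty$.
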